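# State-space myopia: when forgetting in space implies forgetting in time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatially extended system has fading memory (FM) if old inputs have little influence on its output. It is myopic if distant inputs have little influence, uniformly in time. Bainier, Chaillet, Sepulchre and Franci recently asked for a state-space characterization of myopia, and for its relation to FM in partial differential equations. We prove that the two properties are equivalent for a class of nonlinear reaction–diffusion systems on $\mathbb R^d$ that includes the Hodgkin–Huxley cable. We assume that each diffusing variable receives an additive input, that the non-diffusing variables forget exponentially, and that bounded inputs give bounded responses. The equivalence holds on every amplitude range $0<M<M_0$ and requires no monotonicity, weak nonlinearity or spatial homogeneity. Under the same assumptions, a finite incremental gain for inputs applied beyond one fixed distance forces exponential forgetting in both time and space. For homogeneous media, myopia is also equivalent to uniform approximability by linear advection–diffusion equations followed by a static readout. For networks on an infinite connected graph of bounded degree, with signed weights allowed, myopia always implies FM exactly when the graph has no finite fort, in the sense of zero forcing.

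**Index Terms:** Fading Memory, Myopia, Incremental Stability, Reaction–Diffusion Systems, Zero Forcing

## I. Introduction

### A. Forgetting in time and forgetting in space

Boyd and Chua showed that operators with fading memory (FM) can be approximated by linear filters followed by a static map [2]. Sandberg and Xu extended this result to signals of several variables, and called *myopic* the maps that discount remote parts of their input [3]. Bainier, Chaillet, Sepulchre and Franci then placed FM within state-space theory by linking it to incremental input-to-state stability [1]. They left open the corresponding question for myopia, and its combination with FM in partial differential equations.

One implication is natural. A disturbance needs time to travel, so a medium that forgets its past should also ignore what happens far away.

The converse looks false. An array of uncoupled bistable cells is perfectly myopic and never forgets. Weak coupling does not seem to change this, since fronts remain pinned and stored patterns stay in place [5].

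We show that the converse nevertheless holds under arbitrarily weak diffusion, provided the variables that do not diffuse forget exponentially. In such a medium, a failure of FM always comes with sensitivity to arbitrarily weak and arbitrarily distant inputs.

### B. Context of the study

The direction from time to space is well understood. Its mechanism is a propagation bound of Lieb–Robinson type [6]. Related spatial decay estimates underlie the distributed control of linear systems [7], [8]. In the operator theory of [3], decay in all variables is a hypothesis, so no implication between space and time arises.

The closest precedent we know for the opposite direction is probabilistic. For lattice spin systems, strong spatial mixing is equivalent to rapid mixing of the Glauber dynamics [9], [10]. There, noise makes every finite region forget its initial state, and the issue is uniformity in the size of the region. Here the dynamics are deterministic, and no region of the medium is assumed to forget.

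Our proof relies on controllability. Semilinear heat equations can be steered onto nearby trajectories from a subdomain [11], but this exact controllability can fail when memory terms are present [12]. We prove a weaker property that tolerates memory and holds uniformly over infinite time: a small local input can be approximately imitated from far away.

Several ingredients are classical:

- Carleman estimates and duality are used as in [11]. The exponent $4/3$ that appears is the one known from Meshkov's work [13].
- Passing along a chain of nearby trajectories is in the spirit of quasi-static and staircase control [14], [15].
- Deducing exponential decay from a finite gain goes back to Perron [16].
- For networks, we combine zero forcing [17], [18] with high-gain backstepping [19].

### C. Contributions

Section III introduces the model and its assumptions: additive inputs, exponentially forgetting internal variables, bounded responses, and a coupling that is either diffusive or carried by a graph with no finite fort.

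Under these assumptions, Section IV proves that myopia and FM are equivalent on any amplitude range $0<M<M_0$ (Theorem 1). A finite gain at a single distance gives exponential decay in time and space (Theorem 2). Myopia at all amplitudes is characterized by a state-space inequality extending that of [1] (Theorem 3).

Section V identifies the homogeneous diffusive media that admit a Wiener-type approximation (Theorem 4). Section VI applies the results to neuronal cables, and Section VII concludes.

The Appendix shows that the graph condition is necessary, that the assumption on internal variables cannot be dropped, and that exponential myopia alone does not give exponential forgetting.

## II. Notations

The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. As in [1], a *memory kernel* is a continuous nonincreasing function $w:[0,\infty)\to[0,1]$ tending to zero.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the essential supremum, $\nabla^2$ for the Laplacian, and $\Delta y=y_a-y_b$ for an increment. On a metric space $\Xi$, the open ball is $B(\xi,R)$, and
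$$\|y\|_\xi=\operatorname*{ess\,sup}_{\xi'\in\Xi}\;e^{-\operatorname{dist}(\xi,\xi')}|y(\xi')|.$$

A signal *starts at rest* if it vanishes before some finite time. We fix a smooth nondecreasing function $\theta$ with $\theta(t)=0$ for $t\le0$ and $\theta(t)=1$ for $t\ge1$.

Constants $C$ may change from line to line. They depend on the model and the amplitude bounds, but not on inputs, times, positions or radii.

## III. Myopia for state-space models

### A. Motivating example: a neuronal cable

The voltage along a conductance-based cable [4] obeys
$$\begin{aligned}\partial_tv&=D\nabla^2v-\sum_{k=0}^{K}\bar g_k(z)(v-E_k)+u,\\ \partial_tz_i&=\alpha_i(v)(1-z_i)-\beta_i(v)z_i.\end{aligned}\tag{1}$$
Here $D>0$, $u$ is the injected current, and $z\in[0,1]^m$ collects the gating variables. The rates $\alpha_i,\beta_i>0$ and the conductances $\bar g_k\ge0$ are smooth, and $\bar g_0>0$ is a constant leak.

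Each ion channel is a memristive element that forgets under voltage clamp. The cable as a whole may behave differently in two ways. It may conduct a signal over any distance without attenuation, or it may retain a trace of a stimulus for any length of time. Section VI shows that these two behaviors appear at the same input amplitude.

### B. Definitions

Consider the model
$$\partial_tv=Av+f(\xi,v,z)+u,\qquad \partial_tz=g(\xi,v,z),\tag{2}$$
with position $\xi\in\Xi$, input $u\in\mathbb R^n$, output $v\in\mathbb R^n$ and internal state $z\in\mathbb R^m$. We allow $m=0$. Solutions are understood in the mild sense. Two types of coupling are considered.

- **Diffusive media.** Here $\Xi=\mathbb R^d$ and $A=D\nabla^2$, with $D$ a constant positive diagonal matrix.
- **Networks.** Here $\Xi$ is the vertex set of an infinite connected simple graph of bounded degree, and $(Av)(\xi)=\sum_{\xi'\sim\xi}A_{\xi\xi'}v(\xi')$. The weights are real, and their moduli are bounded and bounded away from zero. They need not be positive or symmetric. Diagonal terms are included in $f$.

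The maps $f,g$ are measurable in $\xi$, locally Lipschitz in $(v,z)$, and vanish at $(v,z)=(0,0)$.

**Assumption 1 (Internal variables forget).** For each $V>0$ there are a bounded set $Z_V\ni0$ and constants $L,\lambda>0$ with the following properties, for every $\xi$. The maps $f,g$ are $L$-Lipschitz on $\{|v|\le V\}\times Z_V$. For signals $|v(t)|\le V$, the set $Z_V$ is forward invariant under $\dot z=g(\xi,v,z)$, and solutions in $Z_V$ satisfy
$$|\Delta z(t)|\le Le^{-\lambda t}|\Delta z(0)|+L\int_0^te^{-\lambda(t-s)}|\Delta v(s)|\,ds.\tag{3}$$

This concerns only the internal variables when $v$ is imposed. It places no stability requirement on (2).

Let $\mathcal U_M$ be the set of measurable inputs on $\mathbb R\times\Xi$ that start at rest and satisfy $\|u\|_\infty\le M$. Let $Gu$ denote the output of (2) from the rest state.

**Assumption 2 (Bounded responses).** For a given $M_0\in(0,\infty]$ and each $M<M_0$, the responses to $\mathcal U_M$ exist for all time and $\sup_{u\in\mathcal U_M}\|Gu\|_\infty<\infty$.

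A *fort* of a graph is a nonempty vertex set $F$ such that no vertex outside $F$ has exactly one neighbor in $F$ [18].

**Assumption 3 (Coupling).** The model is a diffusive medium, or a network whose graph has no finite fort.

*Remark 1.* The lattice $\mathbb Z^d$ has no finite fort. Indeed, if $b\in F$ has maximal first coordinate, then $b$ is the only neighbor of $b+e_1$ in $F$. A hexagon of the kagome lattice is a finite fort.

We use three moduli. Each is a supremum of $|Gu_a-Gu_b|(t,\xi)$ over all $(t,\xi)$ and over the pairs $u_a,u_b\in\mathcal U_M$ subject to a constraint:

| Modulus | Constraint on the pair |
|---|---|
| $\omega_M(\delta)$ | $\lVert\Delta u\rVert_\infty\le\delta$ |
| $\rho_M(R,\delta)$ | $\lVert\Delta u\rVert_\infty\le\delta$ and $\Delta u=0$ on $\mathbb R\times B(\xi,R)$ |
| $\sigma_M(T)$ | $\Delta u=0$ on $[t-T,t]\times\Xi$ |

**Definition 1 (Myopia).** The model is *myopic at amplitude $M$* if $\rho_M(R,2M)\to0$ as $R\to\infty$.

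This definition compares only experiments that start from the same state and receive the same local input at all times. Unlike the definition in [3], it includes no continuity with respect to local inputs.

**Definition 2 (FM and space–time FM).** The model has *FM at amplitude $M$* if there are $\gamma\in\mathcal K_\infty$ and a memory kernel $w$ such that all responses to $\mathcal U_M$ satisfy
$$|\Delta v(t,\xi)|\le\gamma\Big(\operatorname*{ess\,sup}_{s\le t}\,w(t-s)\|\Delta u(s)\|_\infty\Big).\tag{4}$$
It has *space–time FM at amplitude $M$* if, for some such $\gamma$ and $w$,
$$|\Delta v(t,\xi)|\le\gamma\Big(\operatorname*{ess\,sup}_{s\le t,\ \xi'}\,w\big(t-s+\operatorname{dist}(\xi,\xi')\big)|\Delta u(s,\xi')|\Big).\tag{5}$$

Inequality (4) is the FM property of [1, Definition 2] for the initial state at rest. Other initial states are treated in Theorem 3.

### C. Elementary results

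Fix $M<M'<M_0$, and let $V$ bound the responses to $\mathcal U_{M'}$. Let $\operatorname{sat}$ be the projection onto $\{|v|\le V\}$. For a field $v$ starting at rest, set
$$N(v)=f(\xi,\operatorname{sat}v,z),$$
where $z$ is driven from rest by $\operatorname{sat}v$. The operator $N$ is causal and acts separately at each position. By (3),
$$|N(v_a)-N(v_b)|(t,\xi)\le C|\Delta v(t,\xi)|+C\int_{-\infty}^te^{-\lambda(t-s)}|\Delta v(s,\xi)|\,ds.\tag{6}$$
For an arbitrary measurable field, define $N(v)=\lim_{T\to\infty}N(1_{t\ge-T}v)$. The limit exists because of the saturation, and (6) remains valid.

With $P=\partial_t-A$, consider
$$Pv=N(v)+u.\tag{7}$$
Since $N$ is causal and globally Lipschitz, (7) has a unique solution from rest for every bounded input that starts at rest. This solution equals $Gu$ on $\mathcal U_{M'}$, so we also denote it by $Gu$.

We will often read (7) backwards. If $\tilde v$ starts at rest and both $\tilde v$ and $P\tilde v$ are bounded, then
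$$\tilde v=G\big(P\tilde v-N(\tilde v)\big).\tag{8}$$
This follows from uniqueness of bounded solutions of the linear equation.

**Proposition 1 (Propagation bound).** There are $C,\mu_0>0$ such that any two solutions of (7) from rest, with bounded inputs, satisfy
$$|\Delta v(t,\xi)|\le C\int_{-\infty}^te^{\mu_0(t-s)}\|\Delta u(s)\|_\xi\,ds.\tag{9}$$

*Proof.* We have $\|e^{tA}y\|_\xi\le Ce^{Ct}\|y\|_\xi$. For diffusive media, this follows by integrating the heat kernel against $e^{|\xi'|}$. For networks, $A$ is bounded in the norm $\|\cdot\|_\xi$, uniformly in $\xi$.

Let $Y(t)=\sup_{s\le t}\|\Delta v(s)\|_\xi$. Duhamel's formula and (6) give
$$Y(t)\le C\int_{-\infty}^te^{C(t-s)}\big(Y(s)+\|\Delta u(s)\|_\xi\big)\,ds.$$
Grönwall's inequality yields (9). ∎

From now on, $\mu=\mu_0+1$.

## IV. Connection to FM

### A. Imitating a local input from far away

The next result is the core of the paper. It holds along every trajectory, however unstable, and its constant does not depend on the duration of the experiment.

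**Proposition 2 (Remote imitation).** Under Assumptions 1–3, for each $R\ge1$ there is $C_R$ with the following property. Let $u_a,u_b\in\mathcal U_M$ satisfy $\|\Delta u\|_\infty\le\eta$, with $\eta>0$, and let $(t_0,\xi_0)\in\mathbb R\times\Xi$. Then there is an input $u_c$, starting at rest, such that
$$u_c=u_a\ \text{on }\mathbb R\times B(\xi_0,R),\qquad\|u_c-u_a\|_\infty\le C_R\eta,\qquad|Gu_c-Gu_b|(t_0,\xi_0)\le C_R\eta.\tag{10}$$
Consequently, whenever $C_R\eta\le M'-M$,
$$\omega_M(\eta)\le\rho_{M'}(R,C_R\eta)+C_R\eta.\tag{11}$$
For diffusive media, one can take $C_R=\exp(CR^{4/3})$.

Inequality (11) follows from (10) by the triangle inequality, since then $u_c\in\mathcal U_{M'}$.

To prove (10), shift time so that both inputs vanish for $t<0$, and set $v=Gu_b$. We look for a small field $y$ that satisfies
$$Py=N(v+y)-N(v)+\Delta u\tag{12}$$
on the ball, with no boundary condition. Inside the ball, $v+y$ then solves (7) with input $u_a$.

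*Proof for diffusive media.* Translate so that $\xi_0=0$, and let $\Omega=B(0,R+1)$.

**Step 1: a Carleman estimate.** For $\tau>0$, set
$$\varphi(\xi)=\tfrac\tau2(\xi_1+2R+2)^2,\qquad\varphi'=\partial_1\varphi.$$
On $\Omega$, we have $\varphi'\ge\tau(R+1)$.

Let $P^*=-\partial_t-D\nabla^2$. On a component with diffusivity $D_i$, we can write $e^\varphi P^*e^{-\varphi}=Q_1+Q_2$, where
$$Q_1=-D_i(\nabla^2+\varphi'^2),\qquad Q_2=-\partial_t+D_i(2\varphi'\partial_1+\tau).$$
For $q\in C_c^\infty(\mathbb R\times\Omega)$, the product $\langle Q_1q,\partial_tq\rangle$ vanishes because $Q_1$ is symmetric and independent of time. Integration by parts in the remaining terms gives
$$\|(Q_1+Q_2)q\|_{L^2}^2\ge2\langle Q_1q,Q_2q\rangle=4D_i^2\tau\iint\big(|\partial_1q|^2+\varphi'^2q^2\big).$$
Hence, for every test function $\psi$ on $\mathbb R\times\Omega$,
$$\|e^\varphi P^*\psi\|_{L^2}\ge K\|e^\varphi\psi\|_{L^2},\qquad K=2\tau^{3/2}(R+1)\min_iD_i.$$

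For $j\in\mathbb Z$, let $\vartheta_j(t)=1/\cosh(2\mu(t-j))$, so that $|\vartheta_j'|\le2\mu\vartheta_j$. Applying the last estimate to $\vartheta_j\psi$ gives
$$\|e^\varphi\vartheta_jP^*\psi\|_{L^2}\ge(K-2\mu)\|e^\varphi\vartheta_j\psi\|_{L^2}.\tag{13}$$

**Step 2: solving (12) uniformly in time.** Take $K>2\mu$. Let $I_j=[j,j+1)$ and $[y]_j=\|e^{-\varphi}y\|_{L^2(I_j\times\Omega)}$.

Let $F$ be square integrable and supported in $I_j\times\Omega$. By (13), the linear functional
$$e^\varphi\vartheta_jP^*\psi\longmapsto\langle F,\psi\rangle$$
is well defined and has norm at most $C[F]_j/(K-2\mu)$. Take its Riesz representative in the $L^2$-closure of its domain, and multiply it by $e^\varphi\vartheta_j$. This gives a field $S_jF$, linear in $F$, such that
$$PS_jF=F\ \text{ in }\mathbb R\times\Omega,\qquad[S_jF]_i\le\frac{Ce^{-2\mu|i-j|}}{K-2\mu}[F]_j.$$

Set $\varpi(t)=\min(1,e^{\mu t})$, and let $X$ be the Banach space with norm $\|y\|_X=\sup_j[y]_j/\varpi(j)$. We have $\varpi(j)\le e^{\mu|i-j|}\varpi(i)$. Therefore, for $F\in X$, the series
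$$SF=\sum_jS_j(1_{I_j}F)$$
converges locally in $L^2$, and
$$PSF=F,\qquad\|SF\|_X\le\frac C{K-2\mu}\|F\|_X.$$

Because $\varphi$ does not depend on time, (6) implies
$$[N(v+y_a)-N(v+y_b)]_i\le C\sum_{j\le i}e^{-\lambda(i-j)}[\Delta y]_j.$$
Since $\varpi$ is nondecreasing, $y\mapsto N(v+y)-N(v)$ is Lipschitz on $X$, with a constant independent of $\tau$ and $R$.

We can thus fix $K$, independently of $R$, so that
$$y\longmapsto S\big(N(v+y)-N(v)+\Delta u\big)$$
is a contraction of $X$ with factor $1/2$. Its fixed point solves (12) in $\mathbb R\times\Omega$, in the sense of distributions, and satisfies $\|y\|_X\le CR^{d/2}\eta$.

Fixing $K$ means that $\tau$ is a constant multiple of $(R+1)^{-2/3}$. Hence $0\le\varphi\le CR^{4/3}$ on $\Omega$, and
$$\|y\|_{L^2(I_j\times\Omega)}\le e^{CR^{4/3}}\eta\,\varpi(j).\tag{14}$$

**Step 3: pointwise bounds.** For $r\le R+1$ and $p\ge2$, let
$$Y_p(r)=\sup_j\varpi(j)^{-1}\|y\|_{L^p(I_j\times B(0,r))}.$$
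By (6) and (12), the same quantity for $Py$ is at most $C(Y_p(r)+R^d\eta)$.

Set $r'=r-1/(4d+8)$. Take a smooth cutoff $\zeta$ supported in $(j-1,j+2)\times B(0,r)$ and equal to one on $I_j\times B(0,r')$. Then $\zeta y$ is the convolution of the heat kernel with
$$P(\zeta y)=\zeta Py+(\partial_t\zeta+D\nabla^2\zeta)y-2D\operatorname{div}(y\nabla\zeta).$$
On $0<t<3$, the heat kernel and its spatial gradient belong to $L^s$ for $1\le s<(d+2)/(d+1)$. Young's inequality therefore gives
$$Y_{p'}(r')\le C\big(Y_p(r)+R^d\eta\big),\qquad\frac1{p'}=\frac1p-\frac1{2d+4}.$$

Starting from (14), $d+2$ steps bound $y$ and $Py$ pointwise on $B(0,R+3/4)$. The interior gradient estimate for the heat equation then bounds $\nabla y$ on $B(0,R+1/2)$.

Let $\chi(\xi)$ be a smooth cutoff supported in this last ball and equal to one on $B(0,R)$. Define
$$h=P(\chi y)-N(v+\chi y)+N(v)-\Delta u.$$
Then $h=0$ on $\mathbb R\times B(0,R)$, and
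$$|\chi y|+|P(\chi y)|+|h|\le e^{CR^{4/3}}\eta\,\varpi(t).\tag{15}$$
Moreover, $v+\chi y$ solves (7) on $\mathbb R\times\mathbb R^d$ with input $u_a+h$.

**Step 4: starting at rest.** For large $T$, set
$$u_c=u_a+1_{t\ge-T}h,\qquad\tilde v=v+\theta(t+T+1)\chi y.$$
By (8), $\tilde v=G\tilde u$ with $\tilde u=P\tilde v-N(\tilde v)$. The difference $\tilde u-u_c$ vanishes before $-T-1$. By (6) and (15), it is uniformly $O(e^{-\mu T})$ as $T\to\infty$, with $R$ and $\eta$ fixed. Proposition 1 gives
$$|Gu_c-\tilde v|(t_0,0)=O\big(e^{(\mu_0-\mu)T}\big)\longrightarrow0.$$
For $T$ large, $\tilde v(t_0,0)=Gu_b(t_0,0)+y(t_0,0)$. Thus (10) follows from (15). ∎

*Proof for networks.* Let $B_1=B(\xi_0,R)$. Its cardinality $q$ is bounded in terms of $R$.

For $k=1,\dots,q$, the set $B_k$ is not a fort. Choose a vertex $p_k\notin B_k$ with exactly one neighbor $b_k$ in $B_k$, and set $B_{k+1}=B_k\setminus\{b_k\}$. By construction,
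$$p_l\sim b_k\ \Rightarrow\ l\ge k,\qquad p_l=b_k\ \Rightarrow\ l>k.\tag{16}$$

With gains $\kappa_k>0$ to be chosen, we look for $y$ in the form
$$y=\sum_{k=1}^q\varepsilon_k(t)\Big(1_{b_k}-\frac{\kappa_k}{A_{b_kp_k}}1_{p_k}\Big).$$
By (16), both $y(b_k)-\varepsilon_k$ and $(Ay)(b_k)+\kappa_k\varepsilon_k$ are linear combinations of the $\varepsilon_j$ whose coefficients involve only the gains $\kappa_{k+1},\dots,\kappa_q$. The first combination contains only indices $j>k$.

We can therefore solve (12) at the vertices $b_q,\dots,b_1$ successively for the derivatives. This gives a causal, globally Lipschitz system
$$\dot\varepsilon_k=-\kappa_k\varepsilon_k+r_k,\qquad|r_k(t)|\le c_k\big(E(t)+\eta\big),\qquad E(t)=\max_j\sup_{s\le t}|\varepsilon_j(s)|.$$
Here $c_k>0$ depends only on the model, on $R$ and on $\kappa_{k+1},\dots,\kappa_q$. This follows by downward induction, using (6) and $|\dot\varepsilon_l|\le(\kappa_l+c_l)(E+\eta)$ for $l>k$.

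Choose $\kappa_k=2c_k$ for $k=q,\dots,1$. The solution from rest satisfies $E\le(E+\eta)/2$, so $E\le\eta$. Thus $y$ and $Py$ are bounded by $\eta$ times a constant depending on $R$. By (8) and (12), the input $u_c=P(v+y)-N(v+y)$ satisfies (10). ∎

### B. Uniform continuity implies forgetting

Proposition 2 turns insensitivity to distant inputs into insensitivity to small ones. The next step shows that a small input, acting for long enough, can replace one past by another.

**Proposition 3 (Exchanging two pasts).** Under Assumptions 1 and 2, there is $C_1$ with the following property. Let $u_a,u_b\in\mathcal U_M$ agree on $[t-k,t]\times\Xi$, with $k\ge1$ an integer. Set $\varepsilon=\omega_M(\|\Delta u\|_\infty/k)$. If $C_1\varepsilon\le M'-M$, then
$$\|\Delta v(t)\|_\infty\le\omega_{M'}(C_1\varepsilon).\tag{17}$$

*Proof.* By time invariance and causality, we may assume that the inputs agree for all positive times, and estimate $\Delta v(k)$.

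For $0\le j\le k$, let $v_j$ be the response to $u_a+\frac jk(u_b-u_a)$. Then $\|v_{j+1}-v_j\|_\infty\le\varepsilon$, and all the $v_j$ have input $u_a$ for $t\ge0$. Define
$$\tilde v=v_0+\sum_{j=0}^{k-1}\theta(t-j)(v_{j+1}-v_j),\qquad\tilde u=P\tilde v-N(\tilde v).$$

For $t<0$, we have $\tilde u=u_a$. For $t\in[j,j+1]$ with $0\le j<k$,
$$\tilde u-u_a=\theta'(t-j)(v_{j+1}-v_j)+\theta(t-j)\big(N(v_{j+1})-N(v_j)\big)+N(v_j)-N(\tilde v).$$
For $s\le t$, we have $|\tilde v(s)-v_j(s)|\le(t-s+1)\varepsilon$. Hence (6) bounds the right-hand side by $C_1\varepsilon$, with $C_1$ independent of $j$ and $k$. For $t\ge k$, we have $\tilde u-u_a=N(v_k)-N(\tilde v)$, and the same bound applies.

Thus $\tilde u\in\mathcal U_{M'}$, and (8) gives $\|\tilde v-v_0\|_\infty\le\omega_{M'}(C_1\varepsilon)$. Since $v_0=Gu_a$ and $\tilde v(k)=(Gu_b)(k)$, this proves (17). ∎

### C. Myopia is equivalent to FM

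**Theorem 1 (Myopia ⇔ FM).** Under Assumptions 1–3, the following are equivalent:

1. The model is myopic at every amplitude $M<M_0$.
2. For every $M<M_0$, $\ \inf_{R,\delta>0}\rho_M(R,\delta)=0$.
3. The model has FM at every amplitude $M<M_0$.
4. The model has space–time FM at every amplitude $M<M_0$.

When they hold, one can take $w(r)=e^{-r}$ in (5), with a possibly nonlinear $\gamma$.

*Proof.* Inequality (5) implies (4), and it also gives $\rho_M(R,2M)\le\gamma(2Mw(R))$. Thus 4) implies 3) and 1). Property 1) implies 2) by definition. So does 3), since (4) gives $\rho_M(R,\delta)\le\gamma(\delta)$. It remains to prove that 2) implies 4).

Fix $M<M'<M_0$ and $\varepsilon>0$. Choose $R\ge1$ and $\delta>0$ with $\rho_{M'}(R,\delta)\le\varepsilon$. If $C_R\eta\le\min(\delta,\varepsilon,M'-M)$, then (11) gives $\omega_M(\eta)\le2\varepsilon$. Hence $\omega_M(\eta)\to0$ as $\eta\to0$. This holds at every amplitude below $M_0$, and in particular at $M'$.

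For large integers $k$, Proposition 3 now gives
$$\sigma_M(k)\le\omega_{M'}\big(C_1\,\omega_M(2M/k)\big)\longrightarrow0.\tag{18}$$

Finally, take $u_a,u_b\in\mathcal U_M$ and a point $(t,\xi)$. Let $\eta$ be the argument of $\gamma$ in (5) for $w(r)=e^{-r}$. Compare both inputs with the input equal to $u_b$ before $t-T$ and to $u_a$ afterwards. The definition of $\sigma_M$ and Proposition 1 yield
$$|\Delta v(t,\xi)|\le\inf_{T\ge0}\big(\sigma_M(T)+Ce^{\mu T}\eta\big).$$
The right-hand side is concave and nondecreasing in $\eta$. By (18), it tends to zero with $\eta$. Adding $\eta$ to it gives a function $\gamma\in\mathcal K_\infty$ for which (5) holds. ∎

*Remark 2.* Inequalities (11) and (18) convert a spatial decay rate into a temporal one. Suppose that a diffusive medium has $\rho_M(R,2M)$ decaying exponentially in $R$ for every $M<M_0$. Choosing $R$ so that $C_R=\eta^{-1/2}$ gives $\sigma_M(T)\le C\exp(-c(\log T)^{9/16})$ for some $c>0$ and large $T$. We do not claim that this rate is optimal. Counterexample 3 shows that the true decay can be as slow as $T^{-1/2}$.

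**Corollary 1 (Networks: (Myopia ⇒ FM) ⇔ no finite fort).** Consider an infinite connected graph of bounded degree. The implication 1) ⇒ 3) holds for every network on this graph satisfying Assumptions 1 and 2 if and only if the graph has no finite fort.

*Proof.* Sufficiency is Theorem 1. Necessity is Counterexample 1 of the Appendix. ∎

### D. A finite gain at one distance implies exponential forgetting

The next hypothesis asks for no decay. It concerns a single radius, which may be large, and a gain that may also be large.

**Theorem 2 (Finite remote gain ⇔ Exponential space–time FM).** Under Assumptions 1–3, the following are equivalent:

1. For every $M<M_0$, there are $R,c>0$ such that $\rho_M(R,\delta)\le c\delta$ for all $\delta>0$.
2. For every $M<M_0$, there are $C,\kappa>0$ such that all responses to $\mathcal U_M$ satisfy
$$|\Delta v(t,\xi)|\le C\operatorname*{ess\,sup}_{s\le t,\ \xi'}\,e^{-\kappa(t-s+\operatorname{dist}(\xi,\xi'))}|\Delta u(s,\xi')|.\tag{19}$$

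*Proof.* Clearly 2) implies 1). Assume 1). We use repeatedly that a bound linear in $\|\Delta u\|_\infty$ extends from small increments to all increments, by subdividing the segment from $u_a$ to $u_b$.

By (11), $\omega_M(\eta)\le C\eta$ at every amplitude below $M_0$. Fix $M<M'<M_0$. Apply Proposition 3 at amplitude $M'$, and split the input increment at time $t-k$. For inputs in $\mathcal U_{M'}$ and integers $k\ge1$, this gives
$$\|\Delta v(t)\|_\infty\le\frac Ck\|\Delta u\|_\infty+C\operatorname*{ess\,sup}_{t-k\le s\le t}\|\Delta u(s)\|_\infty.\tag{20}$$

**Decay in time.** Let $u_a,u_b\in\mathcal U_M$ agree for $t\ge0$, with $\|\Delta u\|_\infty$ small. Set
$$E(t)=\sup_{s\le t}e^{-\lambda(t-s)/2}\|\Delta v(s)\|_\infty\le C\|\Delta u\|_\infty.$$
For $t_1\ge1$, let $\theta_1=\theta(\cdot-t_1+1)$ and $\tilde v=v_b+\theta_1\Delta v$. By (8), $\tilde v$ is the response to $u_b+h$, where
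$$h=\theta_1'\Delta v+\theta_1\big(N(v_a)-N(v_b)\big)-\big(N(\tilde v)-N(v_b)\big).$$
The input $h$ vanishes before $t_1-1$ and equals $N(v_a)-N(\tilde v)$ after $t_1$. By (6),
$$\|h(t)\|_\infty\le Ce^{-\lambda(t-t_1)}E(t_1)\qquad(t\ge t_1-1).$$
In particular, $u_b+h\in\mathcal U_{M'}$.

Since $\tilde v-v_b=\Delta v$ after $t_1$, (20) gives $\|\Delta v(t)\|_\infty\le CE(t_1)$ for $t\ge t_1$. For $t\ge t_1+2k$, it gives the better bound $C(k^{-1}+e^{-\lambda k})E(t_1)$. Therefore
$$E(t_1+4k)\le C(k^{-1}+e^{-\lambda k})E(t_1)\le\tfrac12E(t_1)$$
for a fixed large $k$. Iterating and subdividing, we obtain $\kappa_1>0$ such that
$$\|\Delta v(t)\|_\infty\le Ce^{-\kappa_1t}\|\Delta u\|_\infty\qquad(t\ge0)\tag{21}$$
for all inputs in $\mathcal U_M$ that agree for positive times.

**Decay in space.** Fix $(t,\xi)$. Partition the past into the cells
$$\{(s,\xi'):\ j\le t-s<j+1,\ \ l\le\operatorname{dist}(\xi,\xi')<l+1\},\qquad j,l\ge0.$$
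Change $u_a$ into $u_b$ one cell at a time. All intermediate inputs lie in $\mathcal U_M$, and their responses at $(t,\xi)$ converge to $v_b(t,\xi)$ by (9).

By (21) and (9), the change on cell $(j,l)$ alters $v(t,\xi)$ by at most the essential supremum of $|\Delta u|$ on that cell, multiplied by
$$C\min\big(e^{-\kappa_1j},\,e^{\mu_0j-l}\big)\le Ce^{-2\kappa(j+l)}.$$
The last inequality holds for some $\kappa>0$, by taking a weighted geometric mean. Summing over the cells gives (19). ∎

### E. A state-space characterization of myopia

We now recover the $\mathcal{KL}$ term of [1]. Write $x=(v,z)$.

**Theorem 3 (Myopia ⇔ State-space FM).** Let Assumptions 1–3 hold with $M_0=\infty$. The model is myopic at every amplitude if and only if the following holds. For all $M,V>0$, there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
$$|\Delta v(t,\xi)|\le\beta\big(\|\Delta x(0)\|_\infty,t\big)+\gamma\Big(\operatorname*{ess\,sup}_{0\le s\le t}\,e^{-(t-s)}\|\Delta u(s)\|_\xi\Big)\tag{22}$$
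for all $t>0$, all $\xi$, and any two solutions of (2) on $[0,\infty)$ with $|u|\le M$, $|v|\le V$ and $z(0,\cdot)\in Z_V$.

*Proof.* Applied to two solutions from rest, (22) gives $\rho_M(R,2M)\le\gamma(2Me^{-R})$.

Conversely, assume myopia, and take $\lambda\le1$ without loss of generality. Given a solution as in the statement, let $\tilde z$ be driven from rest by $\theta v$. Then $(\theta v,\tilde z)$ solves (2) from rest with input
$$\tilde u=\theta'v+\theta\big(f(\xi,v,z)+u\big)-f(\xi,\theta v,\tilde z).$$
This input is bounded in terms of $M$ and $V$. By (3), $|\tilde u-u|\le Ce^{-\lambda t}$ for $t\ge0$.

Let $\eta$ be the argument of $\gamma$ in (22), and let $r=\|\Delta x(0)\|_\infty$. Theorem 1 provides $\gamma_0\in\mathcal K_\infty$ such that
$$|\Delta v(t,\xi)|\le\gamma_0(\eta+Ce^{-\lambda t})$$
for $t\ge1$. After increasing $C$, this also holds for $t<1$, because $|\Delta v|\le2V$.

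The Grönwall argument of Proposition 1, with the initial terms included, also gives $|\Delta v(t,\xi)|\le Ce^{Ct}(r+\eta)$. Combining the two bounds,
$$|\Delta v(t,\xi)|\le\gamma_0(2\eta)+b(r,t)+b(\eta,t),\qquad b(r,t)=\min\big(\gamma_0(2Ce^{-\lambda t}),\,Ce^{Ct}r\big).$$
Since $\sup_tb(r,t)\to0$ as $r\to0$, there is $\alpha\in\mathcal K_\infty$ with $b(r,t)\le\alpha(r)$. Then (22) holds with
$$\beta(r,t)=\sqrt{\alpha(r)\,\gamma_0(2Ce^{-\lambda t})},\qquad\gamma(\eta)=\gamma_0(2\eta)+\alpha(\eta).\qquad∎$$

## V. Approximating myopic media

A *spatial Wiener model* is a finite bank of linear equations, started at rest, with a pointwise polynomial readout $H$:
$$\partial_t\zeta_k=\nabla^2\zeta_k-b_k\cdot\nabla\zeta_k-c_k\zeta_k+u,\qquad\hat v=H(\zeta_1,\dots,\zeta_q),\tag{23}$$
where $b_k\in\mathbb R^d$ and $c_k>0$.

The proof below is the Stone–Weierstrass argument of [2], [3]. Theorem 1 allows it to start from a purely spatial hypothesis, and diffusion removes the need for a slew-rate bound on the inputs.

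**Theorem 4 (Myopia ⇔ Wiener approximation).** Consider a diffusive medium satisfying Assumptions 1 and 2, with $f,g$ independent of $\xi$. It is myopic at every amplitude $M<M_0$ if and only if, for all $M<M_0$ and $\varepsilon>0$, some model (23) satisfies
$$\sup_{u\in\mathcal U_M}\|Gu-\hat v\|_\infty\le\varepsilon.$$

*Proof.* Let $\Gamma$ be the heat kernel. Each $\zeta_k$ is the convolution of $u$ with an integrable kernel of the form
$$\Gamma(t,\xi)\exp\big(b\cdot\xi/2-(c+|b|^2/4)t\big),\qquad t>0.\tag{24}$$
Hence every model (23) is myopic, and so is any uniform limit of such models.

Conversely, assume myopia. Let $\mathcal B$ be the closed ball of radius $M$ in $L^\infty((-\infty,0)\times\mathbb R^d)$. It is compact and metrizable for the weak-\* topology. Define
$$\Phi_T(u)=G(1_{[-T,0]}u)(0,0),\qquad u\in\mathcal B.$$
By (18), $\Phi_T$ converges uniformly on $\mathcal B$ to a functional $\Phi$. On inputs that start at rest, $\Phi(u)=Gu(0,0)$.

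We claim that each $\Phi_T$ is weak-\* continuous. Let $u_k\to u$ weak-\*, with all inputs supported in $[-T,0]$, and let $y_k$ solve $Py_k=u_k-u$ from rest. On $[-T,0]\times\mathbb R^d$, the $y_k$ are uniformly bounded and equicontinuous, and they tend to zero pointwise. Hence they tend to zero locally uniformly. By (8), $Gu+y_k$ is the response to
$$u_k+N(Gu)-N(Gu+y_k).$$
Inequalities (6) and (9) then give $\Phi_T(u_k)\to\Phi_T(u)$. Thus $\Phi$ is continuous on $\mathcal B$.

The functionals $u\mapsto\zeta(0,0)$ associated with (24) are weak-\* continuous. They are the values of the Laplace transform of $\Gamma(t,\xi)u(-t,-\xi)$ on a nonempty open set of parameters, so they separate the points of $\mathcal B$.

By the Stone–Weierstrass theorem, a polynomial in finitely many of them approximates $\Phi$ within $\varepsilon$. Invariance under translations extends this bound from $(0,0)$ to every $(t,\xi)$. ∎

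## VI. FM of a neuronal cable

The cable (1) has a spatially constant equilibrium with voltage in $[\min_kE_k,\max_kE_k]$, by the intermediate value theorem. We take such an equilibrium as the rest state.

**Proposition 4 (One threshold for conduction and memory).** For the cable (1), there is $M_c\in[0,\infty]$ with the following properties.

- If $M<M_c$, the cable is myopic, has space–time FM, and is uniformly approximable on $\mathcal U_M$ by models (23).
- If $M>M_c$, it is not myopic and does not have FM. Moreover, there is $\varepsilon>0$ such that $\rho_M(R,\delta)\ge\varepsilon$ for all $R,\delta>0$.

*Proof.* The cube $[0,1]^m$ is invariant for the gating variables. For bounded voltages,
$$\partial_t\Delta z_i=-\big(\alpha_i(v_a)+\beta_i(v_a)\big)\Delta z_i+O(|\Delta v|).$$
This gives Assumption 1 once the equilibrium is moved to the origin.

By the maximum principle, the response to $\mathcal U_M$ remains in $[\min_kE_k-M/\bar g_0,\ \max_kE_k+M/\bar g_0]$. So Assumption 2 holds for every $M_0$.

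Let $M_c$ be the supremum of the amplitudes at which the cable is myopic, with $M_c=0$ if there is none. Theorems 1 and 4, with $M_0=M_c$, prove the first claim.

Now let $M>M_c$, and suppose that $\inf_{R,\delta}\rho_M(R,\delta)=0$. The same then holds at all smaller amplitudes. Theorem 1, with $M_0=M$, gives myopia at amplitudes between $M_c$ and $M$, a contradiction. The infimum is therefore positive, which excludes both myopia and FM. ∎

## VII. Conclusion & perspectives

Under Assumptions 1–3, forgetting in space and forgetting in time hold or fail together on each amplitude range $0<M<M_0$. The reason is that distant inputs can imitate small local ones, and small inputs can exchange one past for another. For networks, the absence of finite forts is the exact condition on the graph.

Several questions remain. Our proof needs a margin between $M$ and $M'$, so it does not decide what happens at the critical amplitude. The optimal relation between the spatial and temporal rates is unknown. We also do not know whether (3) can be weakened to incremental input-to-state stability with a nonlinear gain, or what holds when some diffusing variables receive no input.

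## Appendix: Limits of the implication from myopia to FM

Let $\operatorname{dz}(s)=s-\max(-1,\min(s,1))$ be the dead-zone function.

**Counterexample 1 (Finite fort: Myopia ⇏ FM).** On every infinite connected graph of bounded degree with a finite fort, some scalar network satisfies Assumptions 1 and 2 with $M_0=\infty$, is myopic at every amplitude, and has FM at none.

*Proof.* Let $F$ be a finite fort that is minimal for inclusion, and let $\partial F$ be the set of its outside neighbors. Each $p\in\partial F$ has at least two neighbors in $F$. We can thus choose nonzero numbers $c_{p\xi}$, for $\xi\in F$ adjacent to $p$, with $\sum_\xi c_{p\xi}=0$. Define a matrix $A_0$ on $F\cup\partial F$ by
$$\begin{aligned}(A_0v)(\xi)&=\sum_{\xi'\in F,\ \xi'\sim\xi}\big(v(\xi')-v(\xi)\big)-\sum_{p\in\partial F,\ p\sim\xi}c_{p\xi}v(p),&&\xi\in F,\\(A_0v)(p)&=-v(p)+\sum_{\xi\in F,\ \xi\sim p}c_{p\xi}v(\xi),&&p\in\partial F.\end{aligned}$$
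Then $A_01_F=0$ and $1_F^\top A_0=0$.

The terms involving $c_{p\xi}$ are skew-symmetric. Hence an eigenvector whose eigenvalue has nonnegative real part vanishes on $\partial F$ and is constant on each connected component of $F$. The first line then shows that its eigenvalue is zero, and the second shows that its support is a fort. By minimality, this support is $F$. So the kernel of $A_0$ is spanned by $1_F$, and $A_0$ is Hurwitz on $1_F^\perp$.

Extend $A_0$ by $-I$ on the other vertices. Let $J$ be the adjacency operator of the edges with no endpoint in $F$. Fix $\xi^*\in F$ and a small $\epsilon>0$, and consider
$$\dot v=A_0v+\epsilon Jv-\epsilon\operatorname{dz}(v(\xi^*))1_{\xi^*}+u.$$
Write $v=q1_F+r$, where $q$ is the mean of $v$ over $F$. Then
$$|F|\,\dot q=-\epsilon\operatorname{dz}\big(q+r(\xi^*)\big)+\sum_{\xi\in F}u(\xi).\tag{25}$$

Let $\|\cdot\|_*$ be the supremum, over times up to any finite horizon, of either $\|\cdot\|_\infty$ or $\|\cdot\|_{\xi_0}$. The linear dynamics of $r$ are exponentially stable, so
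$$\|\Delta r\|_*\le C\big(\epsilon\|\Delta v\|_*+\|\Delta u\|_*\big),\tag{26}$$
with $C$ independent of $\epsilon$, $\xi_0$ and the horizon.

By (25), $|q|\le\sup|r(\xi^*)|+1+|F|M/\epsilon$. Together with (26), applied against the zero solution, this proves Assumption 2 for small $\epsilon$.

Now let $\Delta u$ vanish on $B(\xi_0,R)$, and use the weighted norm.

- If $F\subset B(\xi_0,R)$, then (25) gives $\Delta\dot q=-c(t)(\Delta q+\Delta r(\xi^*))$ with $c(t)\ge0$. So $|\Delta q|\le\sup|\Delta r(\xi^*)|$.
- Otherwise, boundedness of $q$ gives $\|\Delta q\,1_F\|_*=O(e^{-R})$.

In both cases, (26) yields $\|\Delta v\|_*\le C\epsilon\|\Delta v\|_*+O(e^{-R})$, uniformly in $\xi_0$. The network is therefore myopic for small $\epsilon$.

Finally, let $0<a\le\min(1,M)$. The input $a1_F$, applied during $[0,1]$, leaves the network at the equilibrium $a1_F$ forever. Hence FM fails. ∎

**Counterexample 2 (Hysteretic internal state: Myopia ⇏ FM).** On $\mathbb R$, the medium
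$$\partial_tv=\nabla^2v-v+z/2+u,\qquad\partial_tz=\operatorname{dz}(v-z)$$
has bounded responses and is myopic at every amplitude, but does not have FM at large amplitudes. Thus the decay in (3) cannot be dropped.

*Proof.* Since $\operatorname{dz}$ is nondecreasing, $|\Delta z(t,\xi)|\le\sup_{s\le t}|\Delta v(s,\xi)|$. The kernel $e^{-t}\Gamma(t,\xi)$ has integral $4/3$ against $e^{|\xi|/4}$. In the supremum norm with weight $e^{-|\xi-\xi_0|/4}$, on any finite horizon, it follows that
$$\|\Delta v\|\le\tfrac43\big(\tfrac12\|\Delta v\|+\|\Delta u\|\big).$$
Hence responses are bounded, and $\rho_M(R,\delta)\le4\delta e^{-R/4}$.

With a bounded, spatially constant input, raise $v$ from $0$ to $2$ and lower it to $1$. This leaves $z$ at some value $z^*\in(0,1)$. Lower $v$ further to $z^*/2$, which does not change $z$, and switch the input off. The state $(z^*/2,z^*)$ is a nonzero equilibrium, so FM fails. ∎

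**Counterexample 3 (Exponential myopia ⇏ Exponential forgetting).** On $\mathbb R$, the medium
$$\partial_tv=\mathcal Lv-v^3+u,\qquad\mathcal L=\nabla^2-1+2\operatorname{sech}^2\xi,$$
satisfies Assumptions 1–3 with $M_0=\infty$. At every amplitude $M$, there are $C,c>0$ with
$$\rho_M(R,2M)\le Ce^{-R/6},\qquad\sigma_M(T)\ge c(1+T)^{-1/2}.$$

*Proof.* Large positive and negative constants are super- and subsolutions, so responses are bounded.

Since $v_a^2+v_av_b+v_b^2\ge|\Delta v|^2/4$, the function $y=|\Delta v|$ satisfies $\partial_ty\le\mathcal Ly-y^3/4+|\Delta u|$ in the weak sense. Suppose that $\Delta u$ vanishes on $B(\xi_0,R)$, and set
$$W=a\operatorname{sech}\xi+b\cosh\frac{\xi-\xi_0}2,\qquad b=16Me^{-R/2},\qquad a^3=64\,b\,e^{1+|\xi_0|/2}.$$
We have $\mathcal L\operatorname{sech}=0$ and $|\Delta u|\le\frac b4\cosh\frac{\xi-\xi_0}2$. Therefore
$$\mathcal LW+|\Delta u|\le b\big(2\operatorname{sech}^2\xi-\tfrac12\big)\cosh\frac{\xi-\xi_0}2.$$
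The right-hand side is nonpositive where $\operatorname{sech}\xi\le1/2$. Elsewhere $|\xi|<2$, and it is at most $a^3/32\le W^3/4$. So $W$ is a supersolution, and $y(t,\xi_0)\le W(\xi_0)\le Ce^{-R/6}$, uniformly in $\xi_0$.

For the lower bound, take $u=M1_{[0,1]}(t)\operatorname{sech}\xi$, and let $\dot q=-q^3+M1_{[0,1]}$ with $q(0)=0$. Then $q(t)\operatorname{sech}\xi$ is a subsolution. Comparing with the zero input gives $\sigma_M(T)\ge v(1+T,0)\ge q(1+T)\ge c(1+T)^{-1/2}$. ∎
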